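\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assume}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bL}{\mathbb L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sW}{\mathscr W}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\rd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Deconvolution with singular zero sets]{Multivariate Density Deconvolution with Singular Zero Sets: Effective Multiplicity and Rates of Convergence}
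\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On the real line, the effect of zeros of the error characteristic function on density deconvolution is measured by their multiplicity. In several dimensions the zeros form analytic sets that may cross, touch or have cusps, and multiplicity no longer determines the accuracy. We find the minimax $\bL_p$--risk, $1<p\le 2$, up to logarithmic factors, in every dimension and for every error distribution with an exponential moment, over smooth densities bounded by a multiple of $(1+|x|)^{-d}$. The risk is an explicit functional of the local maxima of the characteristic function. The same formula holds for all lighter polynomial tails and $1\le p\le2$ when the zeros are locally hyperbolic, and it can fail otherwise. For periodic zeros, the number $2m-1$ of the univariate theory is replaced by a rational invariant of the singularities. For errors uniform on a square, a disc and a triangle the corresponding numbers are $2$, $1$ and $1/2$. We also find the point--wise minimax rate for box spline errors under every tail exponent. It is determined by a concave polygon associated with the matroid of the directions.

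\medskip
\noindent\textbf{\textit{2020 AMS subject classification:}} 62G07, 62G20

\noindent\textbf{\textit{Keywords and phrases:}} Multivariate Deconvolution, Minimax Risk, Zero Multiplicity, Laplace Transform, Uncertainty Principle, Box Spline
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that we observe random vectors in $\bR^d$,
\[
Y_j=X_j+\epsilon_j,\qquad j=1,\ldots,n,
\]
where the $X_j$ have an unknown density $f$, the errors $\epsilon_j$ have a known distribution $G$, and all these variables are independent. The density of the observations is $f_Y=G\star f$, and we want to recover $f$. The maximal risk of an estimator $\hat f$ on a class $\mathscr F$ and the minimax risk are
\[
\cR_{n,p}[\hat f;\mathscr F]:=\sup_{f\in\mathscr F}\big[\rE_f\|\hat f-f\|_p^2\big]^{1/2},\qquad
\cR^*_{n,p}[\mathscr F]:=\inf_{\hat f}\cR_{n,p}[\hat f;\mathscr F].
\]
Let $\phi_g(z):=\rE e^{-z\cdot\epsilon}$, so that $\phi_g(i\omega)$ is the error characteristic function.

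If $|\phi_g(i\omega)|\asymp(1+|\omega|)^{-\gamma}$ and $f$ has smoothness $\alpha$, then the $\bL_2$--risk decreases at the \emph{standard rate} $n^{-\alpha/(2\alpha+2\gamma+d)}$. The theory for non--vanishing $\phi_g$ goes back to Carroll and Hall \cite{CH} and Fan \cite{Fan}. Its multivariate form is developed in \cite{CL,Reb,LW}. It excludes, among others, every non--degenerate bounded symmetric error.

Errors whose characteristic function has zeros have been studied mainly for $d=1$. Hall and Meister \cite{HM} and Meister \cite{Mei} showed that periodic zeros can slow down convergence in $\bL_2$. Belomestny and Goldenshluger \cite{BG} built one--sided kernels from the Laplace transform and found moment conditions on $f$ that restore the standard rate. Goldenshluger and Kim \cite{GK} treated heavier tails. For the $m$--fold convolution of a uniform law and $f(x)\le B|x|^{-q}$, $q>1$, their point--wise minimax rate is
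\begin{equation}\label{eq:GK}
n^{-\alpha/(2\alpha+2m+1+r)},\qquad r=(\alpha/q)(2m-1-q)_+,
\end{equation}
up to a logarithm when $q=2m-1$. They posed the study of global losses as an open direction. For $d=2$, Bene\v sov\'a, van Es and Tegelaar \cite{BET} analysed an estimator for errors uniform on a square. We know of no published minimax theory for general zero sets in dimension $d\ge2$.

The constructions in \cite{BG,GK} use an explicit factorization of $\phi_g$ with isolated zeros. In several dimensions the zero set may have components of different dimensions and arbitrary analytic singularities. It is then unclear even what should take the place of $m$ in (\ref{eq:GK}).

In this paper we show that the relevant quantity is
\begin{equation}\label{eq:J}
J(N,h):=\int_{|\omega|\le1/h}\frac{\rd\omega}{\Phi_N^2(\omega)},\qquad
\Phi_N(\omega):=\max_{|\omega'-\omega|\le1/N}|\phi_g(i\omega')|.
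\end{equation}
For the tail exponent $q=d$, which imposes no moments on $f$, the function $J$ determines the minimax risk for \emph{every} error distribution with an exponential moment. Nothing is assumed about the zeros or the decay of $\phi_g$. For $q>d$ it determines the risk under a local multivariate version of the assumption of \cite{BG,GK}, and an example shows that some assumption is needed. In particular, we obtain the $\bL_p$--risk, $1\le p\le2$, for all univariate errors admitted in those papers.

We call the growth exponent of $J$ in $N$ the \emph{effective multiplicity}. We prove that it exists and is rational for all periodic zero sets, and we compute it for several common errors. Finally, we extend (\ref{eq:GK}) to box splines, the multivariate convolutions of uniform laws, for all $q\ge0$. For $q<d$ the point--wise rate depends on finer combinatorial structure than the effective multiplicity.

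Section~\ref{sec:est} defines the estimators. Section~\ref{sec:minimax} contains the results on global risks, Section~\ref{sec:box} treats the point--wise risk, and Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

We write $\Lambda:=\log n$ and take $n$ large. The letters $c,C$ denote positive constants that do not depend on $n$ or $f$. The notation $a\lessapprox b$ means $a\le C\Lambda^Cb$, and $a\approx b$ means $a\lessapprox b\lessapprox a$. The Fourier transform is $\cF u(\omega)=\int u(x)e^{-i\omega\cdot x}\rd x$, and the support of $\cF u$ is called the spectrum of $u$.

\section{Estimator Construction}\label{sec:est}

\subsection{Idea of Construction}
If $f$ is concentrated in a ball of radius $N$, then $\cF f$ varies on the scale $1/N$. We therefore need not divide by $\phi_g$ at every frequency. It is enough to do so where $|\phi_g|$ is comparable to its local maximum $\Phi_N$, and to interpolate elsewhere. The omitted frequencies form a thin set, whatever the singularities of the zero set are, and this makes the interpolation stable. The resulting variance is of order $J(N,h)/n$. The function $\Phi_N$ is the analogue of H\"ormander's function $\tilde P(\xi,t)$ for a differential operator \cite[Chapter~10]{Hor}.

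When $q>d$, only a fraction $N^{d-q}$ of the sample lies at distance $N$ from the origin. The variance can be reduced by this factor if the noise near the origin does not propagate outward. We achieve this with one--sided kernels, as in \cite{BG}, whose direction now depends on the frequency.

\subsection{Measurement Error Distributions}
The first assumption is in force throughout the paper.

\begin{assume}[\textbf{E}]
$\rE e^{\sigma|\epsilon|}<\infty$ for some $\sigma>0$.
\end{assume}

Thus $\phi_g$ is bounded and analytic in the tube $|\re z|<\sigma$. The second assumption is used only for $q>d$. It is a uniform version of local hyperbolicity in the sense of G{\aa}rding \cite{Gar}.

\begin{assume}[\textbf{H}]
There is $\delta>0$ with the following property. For every $\omega_0\in\bR^d$ there is a unit vector $\theta$ such that
\[
\phi_g(tv+i\omega)\ne0\quad\text{for all } t\in\bR,\ v,\omega\in\bR^d\text{ with } 0<|t|<\delta,\ |v-\theta|<\delta,\ |\omega-\omega_0|<\delta .
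\]
\end{assume}

For $d=1$ this says that $\phi_g$ has no zeros in two strips adjacent to the imaginary axis, which is the standing assumption of \cite{BG,GK}. Here are two multivariate examples.
\begin{itemize}
\item[(a)] [Box splines]. Let $\epsilon=\sum_{l=1}^mU_lv_l$, where the $U_l$ are independent and uniform on $[0,1]$ and the $v_l$ are non--zero vectors \cite{BHR}. Then $\phi_g(z)=\prod_l(1-e^{-v_l\cdot z})/(v_l\cdot z)$, and any $\theta$ orthogonal to none of the $v_l$ can be used. The same holds if the $U_l$ are symmetric Bernoulli variables.
\item[(b)] [Uniform law on a ball, and its convolution powers]. The zeros of the Bessel function of order $d/2$ are real. Hence $\phi_g(s+i\omega)=0$ implies $s\cdot\omega=0$ and $|\omega|\ge c$, and one can take $\theta=\omega_0/|\omega_0|$ away from the origin.
\end{itemize}

\subsection{The Estimators}
The tuning parameters are $h\le1$ and $N\ge\Lambda^5$. Put
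\[
N_1:=N/\Lambda^3,\qquad \cB:=\{x:|x|\le N_1\}.
\]
Fix a kernel $K$ such that $\cF K$ is smooth and even, takes values in $[0,1]$, equals $1$ for $|\omega|\le1/2$ and vanishes for $|\omega|\ge1$. Let $K_h=h^{-d}K(\cdot/h)$.

\emph{The first estimator.} The omitted frequencies are
\[
Z:=\big\{|\omega|\le1/h:\ |\phi_g(i\omega)|<\Phi_N(\omega)/8\big\}.
\]
On $\bL_2(\bR^d)$ define the operators $\Pi_Z:=\cF^{-1}\one_Z\cF$ and $T:=\one_\cB\Pi_Z\one_\cB$. We set
\begin{equation}\label{eq:est1}
\tilde f:=\cF^{-1}\Big[\frac{\one_{Z^c}(\omega)\cF K(h\omega)}{n\,\phi_g(i\omega)}\sum_{j=1}^ne^{-i\omega\cdot Y_j}\Big],\qquad
\hat f^{(1)}_{h,N}:=(I-T)^{-1}\one_\cB\tilde f .
\end{equation}
For the parameters we use, $\|T\|\le1/2$ by Lemma~\ref{lem:thin}, so the inverse is a geometric series. This way of filling gaps is taken from signal recovery; see Donoho and Stark \cite{DS} and Donoho and Logan \cite{DL}.

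\emph{The second estimator.} Let (H) hold. The sphere is compact, so after decreasing $\delta$ we may assume that $\delta\le\min(\sigma,1)/10$ and that $\bR^d$ is partitioned into finitely many Borel sets $A_\theta$, where the direction $\theta$ serves all $\omega_0\in A_\theta$. Let $A^h_\theta:=A_\theta\cap\{|\omega|\le1/(2h)\}$. Define an entire window and a cut--off by
\begin{align*}
\chi_\theta(z)&:=\Big(\frac{\Lambda^4}{\pi}\Big)^{d/2}\int_{A_\theta}\cF K(2ha)\exp\Big\{\Lambda^4\sum_{l=1}^d(z_l-ia_l)^2\Big\}\rd a,\\
\rho_\theta(\omega)&:=\min\big\{1,\,\big(2-8\dist(\omega,A^h_\theta)/\delta\big)_+\big\}.
\end{align*}
Fix an integer $k\ge q$. We extrapolate $1/\phi_g$ from the zero--free region:
\[
\Psi^\pm_\theta(z):=\sum_{l=1}^k\binom kl\frac{(-1)^{l-1}}{\phi_g(z\pm l\theta/N_1)},\qquad
L^\pm_\theta:=\cF^{-1}\big[\rho_\theta(\omega)\chi_\theta(i\omega)\Psi^\pm_\theta(i\omega)\big].
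\]
The estimator is
\begin{equation}\label{eq:est2}
\hat f^{(2)}_{h,N}(x):=\one_\cB(x)\,\re\sum_\theta\frac1n\sum_{j=1}^nL^\pm_\theta(x-Y_j),
\end{equation}
where each term takes the sign $+$ if $\theta\cdot x\le0$ and the sign $-$ otherwise.

\section{Minimax Results}\label{sec:minimax}

\subsection{Functional Classes}
Let $E_\Omega(f)$ be the $\bL_p$--distance from $f$ to the functions in $\bL_p$ with spectrum in $\{|\omega|\le\Omega\}$.

\begin{assume}[\textbf{F}]
A probability density $f$ belongs to $\sW=\sW_{\alpha,p,q}(A,B)$ if
\begin{itemize}
\item[(I)] $E_\Omega(f)\le A(1+\Omega)^{-\alpha}$ for all $\Omega\ge0$;
\item[(II)] $f(x)\le B(1+|x|)^{-q}$ for all $x\in\bR^d$.
\end{itemize}
\end{assume}

In this section $\alpha>0$, $1\le p\le2$, $q\ge d$ and $pq>d$. We take $A$ and $B$ so large that the class with constants $A/2$, $B/2$ contains a density $f_*$.

\begin{remark}
Condition (I) describes a ball in the Nikol'skii space $B^\alpha_{p,\infty}$. Condition (II) is the tail condition of \cite{GK}. With $q=d$ and suitable $B$, it holds for every bounded radially decreasing density.
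\end{remark}

\subsection{Bounds on the Minimax Risk}
Define
\begin{equation}\label{eq:rate}
\varphi_n:=\sup_{N\ge1,\ 0<h\le1}\ \min\Big\{h^\alpha,\ N^{d/p-q},\ N^{d/p-q/2}\sqrt{J(N,h)/n}\Big\}.
\end{equation}
Let $h_*$ and $N_*$ be given by $h_*^\alpha=N_*^{d/p-q}=2\varphi_n$. If $N_*<\Lambda^5$, both estimators are taken to be zero.

\begin{theorem}\label{th:upper}
Let Assumption~{\rm(E)} hold.
\begin{itemize}
\item[(i)] If $q=d$, then $\cR_{n,p}[\hat f^{(1)}_{h_*,N_*};\sW]\lessapprox\varphi_n$.
\item[(ii)] If $q>d$ and Assumption~{\rm(H)} holds, then $\cR_{n,p}[\hat f^{(2)}_{h_*,N_*};\sW]\lessapprox\varphi_n$.
\end{itemize}
\end{theorem}

The matching lower bound needs no condition on the zeros.

\begin{theorem}\label{th:lower}
Under Assumption~{\rm(E)}, $\cR^*_{n,p}[\sW]\gtrapprox\varphi_n$ for every $q\ge d$.
\end{theorem}

\begin{remark}
The function $J$ increases in $N$ and in $1/h$. Hence for $p=2$ and $q=d$ the two theorems say that, for every error distribution with an exponential moment,
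\[
\big(\cR^*_{n,2}[\sW]\big)^2\approx\inf_{N\ge1,\ h\le1}\Big\{h^{2\alpha}+N^{-d}+\frac1n\int_{|\omega|\le1/h}\frac{\rd\omega}{\Phi_N^2(\omega)}\Big\}.
\]
This is the classical bias--variance formula, with $|\phi_g|$ replaced by its local maximum at the price of the additional term $N^{-d}$.
\end{remark}

\subsection{Effective Multiplicity and Rates of Convergence}
We say that $G$ has \emph{order} $\gamma\ge0$ and \emph{effective multiplicity} $\varkappa\ge0$ if, for some $\beta\ge0$ and $h_0>0$,
\begin{equation}\label{eq:kappa}
J(N,h)\asymp h^{-2\gamma-d}N^\varkappa(\log 2N)^\beta,\qquad N\ge1,\quad h\le h_0 .
\end{equation}

\begin{theorem}\label{th:kappa}\mbox{}
\begin{itemize}
\item[(i)] If (\ref{eq:kappa}) holds, then $\varphi_n\approx n^{-\nu}$, where
\begin{equation}\label{eq:nu}
\nu=\frac{\alpha}{2\alpha+2\gamma+d+r},\qquad r=\frac{\alpha\,(\varkappa+2d/p-q)_+}{q-d/p}.
\end{equation}
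\item[(ii)] Let $P\not\equiv0$ be a complex--valued, real--analytic, $2\pi\bZ^d$--periodic function, and let $\gamma\ge0$. Suppose that $|\phi_g(i\omega)|\ge c|P(\omega)|(1+|\omega|)^{-\gamma}$ everywhere, and that the reverse inequality, with another constant, holds for all large $\omega$ in some open cone. Then (\ref{eq:kappa}) holds with a rational $\varkappa$ that depends only on $P$. If $m\ge1$ is the largest multiplicity of a zero of $P$, then
\[
2m-d\le\varkappa\le2m-1 .
\]
\item[(iii)] Relation (\ref{eq:kappa}) holds for the following errors.
\end{itemize}
\begin{center}\normalfont
\begin{tabular}{lcc}
\toprule
Error distribution & $\gamma$ & $\varkappa$\\
\midrule
$m$--fold convolution of the uniform law on a ball & $m(d+1)/2$ & $2m-1$\\
Box spline with $v_1,\ldots,v_m\in\bZ^d$ spanning $\bR^d$ & $m$ & $2m-d$\\
Uniform law on a triangle, $d=2$ & $2$ & $1/2$\\
$\phi_g(i\omega)=d^{-1}\sum_l\cos^{m_l}\omega_l$, even $m_l\ge2$, $m=\min_lm_l$ & $0$ & $m\big(2-\sum_l1/m_l\big)_+$\\
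\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] Part (ii) covers every law on $\bZ^d$ satisfying (E), and its convolution with any law satisfying (E) whose characteristic function is of exact order $(1+|\omega|)^{-\gamma}$. For $d=1$ it gives $\varkappa=2m-1$. Setting formally $p=\infty$ and $\gamma=m$ in (\ref{eq:nu}) then returns (\ref{eq:GK}).
\item[(b)] Under (H) and (\ref{eq:kappa}), the standard rate is attainable up to logarithms if and only if $q\ge\varkappa+2d/p$.
\item[(c)] Let $d=p=q=2$. For errors uniform on a disc, a square and a triangle, the minimax exponents $\nu$ are respectively
\[
\frac{\alpha}{3\alpha+5},\qquad\frac{\alpha}{4\alpha+6},\qquad\frac{2\alpha}{5\alpha+12}.
\]
\item[(d)] The last row is a mixture of centred binomial laws on the coordinate axes. For $d=2$ and $(m_1,m_2)=(2,2l)$, the zeros and their multiplicity do not depend on $l$, but $\varkappa=3-1/l$. Thus the zero set, the multiplicities and the order together do not determine the minimax rate.
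\end{itemize}
\end{remark}

The same family shows that (H) cannot be dropped from Theorem~\ref{th:upper}(ii).

\begin{proposition}\label{pr:fail}
Let $d=p=2$, $q=5$, $\alpha\ge9$ and $\phi_g(i\omega)=(\cos^2\omega_1+\cos^4\omega_2)/2$. Then $\varphi_n\lessapprox n^{-9/20}$, whereas $\cR^*_{n,2}[\sW]\ge cn^{-17/38}$.
\end{proposition}

\section{Point--wise Risk for Box Splines}\label{sec:box}

We now return to the loss of \cite{GK}. Let $G$ be the box spline with non--zero directions $v_1,\ldots,v_m\in\bZ^d$ that span $\bR^d$. For $q\ge0$, let $\mathscr H_{\alpha,q}(A,B)$ be the class of densities that satisfy (F-II) and lie in the H\"older ball of order $\alpha$ and radius $A$. The value $q=0$ means that the tails are unrestricted. As before, the class with constants $A/2$, $B/2$ is assumed to contain a density $f_*$.

For $F\subseteq\{1,\ldots,m\}$ let $\rk F$ be the rank of $\{v_l:l\in F\}$. Let $\cM$ be the least concave function on $[0,d]$ such that $\cM(\rk F)\ge|F|$ for all $F$. This polygon describes the principal partition of the matroid of the directions \cite{Fuj}. With the convention $\alpha/0=\infty$, put
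\begin{equation}\label{eq:r0}
r_0:=\max_{1\le t\le d}\ \min\Big\{\frac\alpha q,\frac{\alpha+d}{t}\Big\}\big[2\cM(t)-t-\max(t,q)\big]_+,\qquad
\nu_0:=\frac{\alpha}{2\alpha+2m+d+r_0}.
\end{equation}

\begin{theorem}\label{th:box}
For all $\alpha>0$ and $q\ge0$,
\[
cn^{-\nu_0}\le\inf_{\hat f}\ \sup_{f\in\mathscr H_{\alpha,q}(A,B)}\big[\rE_f|\hat f(0)-f(0)|^2\big]^{1/2}\le C(\log n)^mn^{-\nu_0}.
\]
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] All slopes of $\cM$ are at least $1$, and $\cM(t)/t$ is non--increasing. The maximum in (\ref{eq:r0}) is therefore attained at the point of $[1,d]$ nearest to $q(1+d/\alpha)$. As $q$ varies, each interior vertex of the polygon produces an elbow in the rate.
\item[(b)] For $q\ge d$ we get $r_0=(\alpha/q)(2m-d-q)_+$. This is (\ref{eq:GK}) with $2m-1$ replaced by $\varkappa$.
\item[(c)] For $q=0$ we get $r_0=2(\alpha+d)(\mu-1)$, where $\mu=\max_{F\ne\emptyset}|F|/\rk F$ is the density of the matroid. The planar systems $(e_1,e_2,e_1+e_2)$ and $(e_1,e_1,e_2)$ have the same $\gamma$ and $\varkappa$, but their densities are $3/2$ and $2$.
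\end{itemize}
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Our bounds match up to powers of $\log n$. They identify all polynomial rates, but they are uninformative when the rate itself is logarithmic, as for Gaussian errors. The tuning parameters depend on the class, and we have not studied adaptation.

Two cases remain open. The first is $q>d$ without (H). Proposition~\ref{pr:fail} shows that formula (\ref{eq:rate}) has to change there. The second is the $\bL_p$--risk with $p>2$, together with the point--wise risk for errors other than box splines. Our proof of Theorem~\ref{th:upper} passes from $\bL_2$ to $\bL_p$ by H\"older's inequality, which requires $p\le2$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
(a). \emph{The parameters.} If $N_*<\Lambda^5$, then $\varphi_n\gtrapprox1$, and the zero estimator suffices because $\|f\|_p\le A$. Otherwise write $h=h_*$ and $N=N_*$. For $1\le M\le N$ the first two entries of the minimum in (\ref{eq:rate}), evaluated at $(M,h)$, exceed $\varphi_n$. Therefore
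\begin{equation}\label{eq:balance}
M^{d/p-q/2}\sqrt{J(M,h)/n}\le\varphi_n,\qquad1\le M\le N .
\end{equation}
Evaluating (\ref{eq:rate}) at $(1,1)$ gives $\varphi_n\ge cn^{-1/2}$. It follows that
\begin{equation}\label{eq:poly}
\Lambda^5\le N\le n^C,\qquad1\le1/h\le n^C,\qquad J(N,h)\le n^C .
\end{equation}
Both estimators vanish outside $\cB$, and $\|f\one_{\cB^c}\|_p\le CN_1^{d/p-q}\lessapprox\varphi_n$. It remains to bound the error on $\cB$, where
\begin{equation}\label{eq:holder}
\|u\one_\cB\|_p\le CN_1^{d/p-d/2}\|u\|_2 .
\end{equation}

(b). \emph{The first estimator.} Let $f_h=K_h\star f$. Convolution with $K_h$ reproduces functions with spectrum in $\{|\omega|\le1/(2h)\}$, so $\|f_h-f\|_p\le Ch^\alpha$. Since $K$ decreases rapidly, $|f_h(x)|\le C(1+|x|)^{-q}$. By (\ref{eq:est1}) and Plancherel's identity,
\[
\rE_f\tilde f=f_h-\Pi_Zf_h,\qquad\rE_f\|\tilde f-\rE_f\tilde f\|_2^2\le CJ(N,h)/n .
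\]
Hence $\one_\cB\rE_f\tilde f=(I-T)\one_\cB f_h-\one_\cB\Pi_Z\one_{\cB^c}f_h$. Lemma~\ref{lem:thin} now gives
\[
\|\hat f^{(1)}_{h,N}-\one_\cB f_h\|_2\le2\|\one_{\cB^c}f_h\|_2+2\|\tilde f-\rE_f\tilde f\|_2 .
\]
By (\ref{eq:holder}) the risk is at most $C\{h^\alpha+N_1^{d/p-q}+N_1^{d/p-d/2}\sqrt{J(N,h)/n}\}$. For $q=d$ this is $\lessapprox\varphi_n$ by (\ref{eq:balance}), which proves (i).

(c). \emph{Decomposition of the second estimator.} Call a quantity negligible if it is $O(e^{-c\Lambda^4})$. This property is preserved under multiplication by $e^{C\Lambda^2}$. For $|s|\le2\Lambda^{-2}$ the window $\chi_\theta(s+i\omega)$ is bounded, and it is negligible when $\dist(\omega,A_\theta^h)\ge\delta/8$. We have
\[
\cF(L_\theta^\pm\star f_Y)=\rho_\theta\chi_\theta\,\cF f-\rho_\theta\chi_\theta(1-\phi_g\Psi_\theta^\pm)\,\cF f,
\]
with the analytic functions evaluated at $i\omega$. The first term does not depend on the sign.

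Up to a uniformly negligible error, $\sum_\theta\rho_\theta\chi_\theta$ is the average of the multipliers $\cF K(2h(\omega-a))$ over a centred Gaussian vector $a$ with covariance $\Lambda^{-4}I/2$. Each of them has a kernel of $\bL_1$--norm $\|K\|_1$. For $|a|\le1/8$ it equals $1$ on $\{|\omega|\le1/(8h)\}$, and the other values of $a$ have negligible probability. The first terms therefore sum to $f$ with an error at most $Ch^\alpha$ in $\bL_p(\cB)$.

Now fix $\theta$ and consider the half--space $\theta\cdot x\le0$. The other half--space is treated by replacing $\theta$ with $-\theta$. We drop the indices $\theta$ and $+$. For the $2d$ vectors $v=\theta\pm(\delta/8)e_l$, where $e_l$ are the coordinate vectors, the cones
\[
W_v:=\{x:\ v\cdot x\le-\delta|x|/(8\sqrt d)\}
\]
cover the half--space. Fix one such $v$. For $H=\Psi$ or $H=1-\phi_g\Psi$ define
\[
H_s:=\cF^{-1}\big[\rho(\omega)(\chi H)(s+i\omega)\big].
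\]
We must bound $H_0\star\mu$ in $\bL_p(W_v\cap\cB)$ in two cases. For the bias, $H=1-\phi_g\Psi$ and $\mu(\rd y)=f(y)\rd y$. For the stochastic error, $H=\Psi$ and $\mu$ is the empirical measure of the sample minus its expectation.

(d). \emph{Bounds on the multipliers.} Let $\cC$ be the truncated cone of Lemma~\ref{lem:log}, and let $\dist(\omega,A^h_\theta)\le\delta/2$. Integrating the first inequality of that lemma, and using continuity at $s=0$, we get
\begin{equation}\label{eq:mono}
|\phi_g(s+i\omega)|\le C|\phi_g(s+s'+i\omega)|,\qquad s,s'\in\cC\cup\{0\},\quad|s|,|s'|\le1/\Lambda .
\end{equation}
From now on $\omega$ lies in the support of $\rho$, and $\Lambda^2\le M\le N_1$. Let $s\in\cC$ with $c/M\le|s|\le1/\Lambda$, and let $|\omega'-\omega|\le1/(\Lambda^3M)$. By (\ref{eq:mono}) and the second inequality of the lemma,
\[
|\phi_g(i\omega')|\le C|\phi_g(s+i\omega')|\le C|\phi_g(s+i\omega)| .
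\]
Thus $\Phi_{\Lambda^3M}(\omega)\le C|\phi_g(s+i\omega)|$. Applying this to each term of $\Psi$ gives
\begin{equation}\label{eq:Psi}
\|\Psi_{v/M}\|_2^2\le CJ(\Lambda^3M,h),\qquad\|\Psi_0\|_2^2\le CJ(N,h).
\end{equation}

Next let $z=v/M+i\omega$. Up to sign, $1/\phi_g(z)-\Psi(z)$ is the $k$th difference of $1/\phi_g$ with step $\theta/N_1$. Its modulus is therefore at most $N_1^{-k}\max_{0\le u\le k/N_1}|\partial_\theta^k(1/\phi_g)(z+u\theta)|$. By Lemma~\ref{lem:log}, $|\phi_g(z+u\theta+\zeta\theta)|$ changes by at most a constant factor on the complex disc $|\zeta|\le1/(\Lambda M)$. Cauchy's estimate and (\ref{eq:mono}) bound the derivative by $C(\Lambda M)^k/|\phi_g(z)|$. Hence
\begin{equation}\label{eq:biasmult}
|1-\phi_g\Psi|(v/M+i\omega)\le C(\Lambda M/N_1)^k,\qquad|1-\phi_g\Psi|(i\omega)\le C,
\end{equation}
where the second bound follows directly from (\ref{eq:mono}).

(e). \emph{Shift of the contour.} Let $s=v/M$ and $F(z)=\chi(z)H(z)e^{z\cdot t}$, where $t\in\bR^d$ and $s\cdot t\le2$. This function is holomorphic near the points $us+i\omega$, $0\le u\le1$. The Cauchy--Riemann equations and integration by parts give
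\[
\frac{\rd}{\rd u}\int\rho(\omega)F(us+i\omega)\,\rd\omega=i\int\big(s\cdot\nabla\rho(\omega)\big)F(us+i\omega)\,\rd\omega .
\]
On the support of $\nabla\rho$ the factor $\chi$ is negligible, and $|H|\le e^{C\Lambda^2}$ by the third inequality of Lemma~\ref{lem:log}. This support has volume at most $n^C$. So $H_0(t)-e^{s\cdot t}H_s(t)$ is negligible, uniformly over $s\cdot t\le2$.

The condition $s\cdot t\le2$ holds for $t=x-y$ with $x\in W_v$ and $|y|\le M$. Moreover, $e^{s\cdot x}\le e^{-c|x|/M}$ on $W_v$. Let $\mu'$ be a signed measure on $\{|y|\le M\}$ of total variation at most $2$. H\"older's inequality yields
\begin{equation}\label{eq:shell}
\|H_0\star\mu'\|_{\bL_p(W_v\cap\cB)}\le CM^{d/p-d/2}\|H_s\star(e^{-s\cdot y}\mu')\|_2+O(e^{-c\Lambda^4}).
\end{equation}

(f). \emph{Summation.} Let $M$ run over the numbers $2^l\Lambda^2\le N_1$, $l\ge0$. Put $S_M=\{M/2<|y|\le M\}$, except that the first set is the whole ball $\{|y|\le\Lambda^2\}$. By (F-II) and (E),
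\[
\|f\one_{S_M}\|_2\lessapprox M^{d/2-q},\qquad\rP_f(Y_1\in S_M)\lessapprox M^{d-q}.
\]
Apply (\ref{eq:shell}) to the restriction of $\mu$ to $S_M$, where $e^{-s\cdot y}\le e^2$. By (\ref{eq:biasmult}) and $k\ge q$, the contribution of $S_M$ to the bias is
\[
\lessapprox M^{d/p-q}(M/N_1)^k\le N_1^{d/p-q}\lessapprox\varphi_n .
\]
For the stochastic error, independence gives
\[
\rE_f\|\Psi_s\star(e^{-s\cdot y}\one_{S_M}\mu)\|_2^2\le Cn^{-1}\rP_f(Y_1\in S_M)\|\Psi_s\|_2^2 .
\]
By (\ref{eq:Psi}), and by (\ref{eq:balance}) at $\Lambda^3M\le N$, the root mean square contribution of $S_M$ is
\[
\lessapprox M^{d/p-q/2}\sqrt{J(\Lambda^3M,h)/n}\lessapprox\varphi_n .
\]
The part of $\bR^d$ not covered by the $S_M$ lies in $\{|y|>N_1/2\}$. There we use (\ref{eq:holder}) in place of (\ref{eq:shell}), together with the second bounds in (\ref{eq:Psi}) and (\ref{eq:biasmult}). This gives the same two estimates with $M=N_1$. There are $O(\Lambda)$ terms in all, and (ii) follows.
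\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Since $\varphi_n\ge cn^{-1/2}$, it suffices to bound the risk from below by the minimum in (\ref{eq:rate}), uniformly over $1\le N,1/h\le n^C$.

(i). \emph{The perturbations.} Put $\Delta=1/(N\sqrt d)$. Let $Q_l$ be those cubes of the grid $\Delta\bZ^d$ that meet $\{|\omega|\le1/h\}$ and lie in $\{\omega_1\ge0\}$. There are at most $n^C$ of them. Let $\omega^{(l)}$ be their centres and $\phi_l=\max_{Q_l}|\phi_g(i\omega)|$. We have $\phi_l\le\Phi_N$ on $Q_l$, and $\Phi_N$ is even. Hence
\begin{equation}\label{eq:sumphi}
\sum\nolimits_l\phi_l^{-2}\ge cN^dJ(N,h).
\end{equation}
Fix a real even function $w\ne0$ with spectrum in $(-1/2,1/2)^d$ and $|w(x)|\le e^{-\sqrt{|x|}}$. One can take for $\cF w$ a small Gevrey bump function of order $3/2$. The functions
\[
u_l(x):=w(\Delta x)\cos(\omega^{(l)}\cdot x)
\]
have spectra in the interiors of $Q_l\cup(-Q_l)$. So they are orthogonal, have integral zero, and satisfy $\|u_l\|_2^2\asymp N^d$ and $\|G\star u_l\|_2\le\phi_l\|u_l\|_2$. By (E), $|G\star u_l(x)|\le Ce^{-\sqrt{|\Delta x|}}$.

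Let $R=N\Lambda^3$, $W(x)=\exp\{-(1+|x/R|^2)^{1/4}\}$ and $b=c_0R^{-q}$. Since $q\ge d$, for small $c_0$ we have $b\int W\le1/2$, and $bW$ satisfies (F-I) and (F-II) with constants $A/4$, $B/4$. Put $f_0=(1-b\int W)f_*+bW$. The function $\log W$ is $1$--Lipschitz, so $G\star W\ge cW$. Splitting the integral at $|x|=R$, we get
\begin{equation}\label{eq:info}
\int\frac{(G\star u_l)^2}{G\star(bW)}\le\frac{CN^d}{b}(\phi_l^2+\eta_n),\qquad\eta_n:=e^{-c\Lambda^{3/2}} .
\end{equation}

Let $\sigma_l^2=b/\{nN^d(\phi_l^2+\eta_n)\}$. If $\phi_l^2\le\eta_n$ for some $l$, then $\sigma_l^2\ge1$. Otherwise $\sum_l\sigma_l^2\ge cbJ(N,h)/n$ by (\ref{eq:sumphi}). In either case, for small $c_1$ we can choose $0\le a_l\le\sigma_l$ such that
\[
\Big(\sum\nolimits_la_l^2\Big)^{1/2}=a:=c_1\min\Big\{\frac b\Lambda,\ \frac{h^\alpha}{\Lambda N^{d/p}},\ \sqrt{\frac{bJ(N,h)}n}\Big\}.
\]
For a vector of signs $e=(e_l)$ put $f_e=f_0+\sum_le_la_lu_l$.

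(ii). \emph{Most $f_e$ belong to the class.} Call $e$ admissible if
\[
\Big|\sum\nolimits_le_la_l\cos(\omega^{(l)}\cdot x)\Big|\le a\Lambda\quad\text{for }|x|\le R .
\]
For every $e$, this sum and its gradient are bounded on $\bR^d$ by $an^C$. Hoeffding's inequality on a grid of polynomial cardinality therefore shows that at least $3/4$ of the sign vectors are admissible. For $|x|>R$ the factor $e^{-\sqrt{|\Delta x|}/2}$ absorbs $n^C$. So for admissible $e$ and all $x$,
\begin{equation}\label{eq:env}
|f_e(x)-f_0(x)|\le a\Lambda e^{-\sqrt{|\Delta x|}/2}\le bW(x)/2 .
\end{equation}
Thus $f_e\ge bW/2$ is a density satisfying (F-II). Also $\|f_e-f_0\|_p\le Cc_1h^\alpha$, and the spectrum of $f_e-f_0$ lies in $\{|\omega|\le2/h\}$. Hence (F-I) holds for small $c_1$.

(iii). \emph{Reduction to testing.} Truncate any estimator so that $|\hat f-f_0|\le a\Lambda$. By (\ref{eq:env}) this does not increase its error at any admissible $f_e$. With $\hat a_l=\langle\hat f-f_0,u_l\rangle/\|u_l\|_2^2$, Bessel's inequality gives
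\[
(2a\Lambda)^{2-p}\|\hat f-f_e\|_p^p\ge\|\hat f-f_e\|_2^2\ge cN^d\sum\nolimits_l(\hat a_l-e_la_l)^2 .
\]
We proceed as in Assouad's lemma \cite[Chapter~2]{Tsy}. For each $l$, at least half of the pairs $e,e'$ differing only in coordinate $l$ consist of two admissible vectors. For such a pair, (\ref{eq:info}) and $a_l\le\sigma_l$ give $\chi^2(G\star f_e,G\star f_{e'})\le C/n$. By the two--point bound, the mean squared errors of $\hat a_l$ under $e$ and $e'$ sum to at least $ca_l^2$.

Summing over $l$ and averaging over $e$, we find an admissible $e$ with $\rE_{f_e}\|\hat f-f_e\|_p^p\gtrapprox a^pN^d$. Since $p\le2$,
\[
\cR^*_{n,p}[\sW]\gtrapprox aN^{d/p}\gtrapprox\min\Big\{N^{d/p-q},\ h^\alpha,\ N^{d/p-q/2}\sqrt{J(N,h)/n}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:kappa}}
\begin{proof}
(i). Restricting (\ref{eq:rate}) to $h\le h_0$ changes $\varphi_n$ by at most a constant factor. The first two entries are at least $t$ exactly when $h\ge t^{1/\alpha}$ and $N\le t^{-1/(q-d/p)}$. For small $t\ge cn^{-1/2}$, the largest square of the third entry on this range is $\approx n^{-1}t^{-(2\gamma+d+r)/\alpha}$. Equating it to $t^2$ gives $t\approx n^{-\nu}$.

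(ii). Put $\tilde P(\omega,u)=\max_{|\omega'-\omega|\le u}|P(\omega')|$ and $I(u)=\int_{[0,2\pi]^d}\tilde P^{-2}(\omega,u)\rd\omega$. Then
\[
J(N,h)\asymp h^{-2\gamma-d}I(1/N).
\]
The upper bound follows by summing over all period cells that meet the ball. For the lower bound, sum over the cells whose unit neighbourhoods lie in the cone and in $\{1/(2h)\le|\omega|\le1/h\}$.

The function $\tilde P$ is positive and globally subanalytic on $[0,2\pi]^d\times(0,1]$. By \cite{CLR,CM}, a finite parametric integral of a globally subanalytic function is a finite sum of products of globally subanalytic functions and of their logarithms. In one variable such functions have convergent Puiseux expansions at $0$. Hence $I(u)\sim cu^{-\varkappa}|\log u|^\beta$ as $u\to0$, with $\varkappa$ rational and $\beta$ a non--negative integer. As $I$ is bounded below, $\varkappa\ge0$.

Within distance $u$ of a zero of multiplicity $m$ we have $\tilde P\le Cu^m$, so $\varkappa\ge2m-d$. Conversely, near a zero of multiplicity $m'\le m$ choose generic orthogonal coordinates $(x,y)\in\bR^{d-1}\times\bR$. By Weierstrass preparation, $|P|\asymp\prod_{l=1}^{m'}|y-y_l(x)|$ with complex roots $y_l(x)$. Some point of $[y-u,y+u]$ is at distance at least $u/(2m')$ from all these roots. Therefore
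\[
\tilde P\ge c\prod\nolimits_l(|y-y_l(x)|+u),\qquad\int\tilde P^{-2}\rd y\le Cu^{1-2m'} .
\]
By compactness, $\varkappa\le2m-1$.

(iii). \emph{The ball.} By the asymptotics of Bessel functions and their derivatives, the modulus of the characteristic function of the unit ball is of order $(1+|\omega|)^{-(d+1)/2}\dist(|\omega|,\mathcal Z)$. Here $\mathcal Z$ is the set of positive Bessel zeros, whose gaps are bounded above and below. Hence
\[
\Phi_N\asymp(1+|\omega|)^{-m(d+1)/2}\big(\dist(|\omega|,\mathcal Z)+1/N\big)^m,
\]
and we integrate in polar coordinates.

\emph{Box splines.} Part (ii) applies with $P=\prod_l(1-e^{-iv_l\cdot\omega})$ and $\gamma=m$, and gives $\varkappa\ge2m-d$. Every ball of radius $u\le1$ contains a point at distance at least $cu$ from all the zero hyperplanes. Hence $\tilde P\ge c\prod_l(|1-e^{-iv_l\cdot\omega}|+u)$. Keep the $d$ factors of a basis and bound the others below by $u$. A non--singular integer matrix preserves Haar measure on the torus, so $I(u)\le Cu^{-2(m-d)}u^{-d}$.

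\emph{The binomial mixture.} The zeros are the points where all $\cos\omega_l$ vanish. In local coordinates $\tilde P\asymp\sum_l|x_l|^{m_l}+u^m$. The set $\{\sum_l|x_l|^{m_l}\le t\}$ has volume $ct^{\sum_l1/m_l}$, and the value of $\varkappa$ follows.

\emph{The triangle.} Relation (\ref{eq:kappa}) is invariant under affine maps, so let the vertices be $0,e_1,e_2$. By the Hermite--Genocchi formula, $|\phi_g(i\omega)|$ is twice the modulus of the divided difference of $e^{-it}$ at the nodes $0,\omega_1,\omega_2$. On each of the six sectors where the order of the nodes is fixed, the gaps $a,b\ge0$ between them are linear coordinates, and
\[
|\phi_g|=\frac{2|E|}{ab(a+b)},\qquad E:=b(e^{ia}-1)+a(e^{-ib}-1).
\]
By symmetry let $a\le b$. Let $x,y\in[-\pi,\pi]$ be the residues of $a,b$ modulo $2\pi$. Then $|\re E|\ge c(bx^2+ay^2)$.

If $a\le\pi$, then $\phi_g$ has no zeros, and $|E|/(ab)\ge2/\pi-2/b$. So $|\phi_g|\ge c/(1+b)$, and this region contributes $O(h^{-3})$ to $J$.

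Let $a\ge\pi$. For $|x|\ge1/2$ we have $|E|/b\ge c$. For $|x|\le1$ the function $\xi=\im E/b$ satisfies $1/5\le\partial\xi/\partial a\le2$. Hence for $|x|\le1/2$ the maximum of $|E|/b$ within distance $c/N$ is at least $c(|\xi|+ay^2/b+1/N)$. Integrating first in $\xi$ and then in $y$, we find that one period cell contributes at most
\[
Ca^2b^2(Nb/a)^{1/2}\le Ch^{-4}N^{1/2}.
\]
Thus $J\le Ch^{-6}N^{1/2}$.

Conversely, near a point $(a_0,b_0)\in2\pi\bZ^2$ with $a_0\asymp b_0\asymp1/h$ we have $E=i(b_0x-a_0y)+O((x^2+y^2)/h)$. So $\Phi_N\le Ch^2/N$ on the set where $|x|,|y|\le N^{-1/2}$ and $|b_0x-a_0y|\le1/(Nh)$. This set has area at least $cN^{-3/2}$, and there are at least $ch^{-2}$ such points. Hence $J\ge ch^{-6}N^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:fail}}
\begin{proof}
Here $\gamma=0$ and $\varkappa=5/2$. So $r=0$ and $\nu=\alpha/(2\alpha+2)\ge9/20$.

Put $(x,y)=\omega-(\pi/2,\pi/2)$ and $\eta=n^{-1/19}$. Let $\chi\ge0$ be smooth and supported in $[-1,1]\times[1,2]$, with $\chi(0,3/2)>0$. Define $u$ by
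\[
\cF u(\omega)=\eta^{11}\chi(x/\eta,y/\eta)/\phi_g(i\omega).
\]
On the support, $\phi_g\asymp x^2+\eta^4$, and the derivatives of $\phi_g$ of order $l$ are $O(\eta^{-2l}\phi_g)$. The derivatives of $\cF u$ of order $l$ thus have $\bL_1$--norm $O(\eta^{10-2l})$. Taking $l\le5$ gives $|u(t)|\le C(1+|t|)^{-5}$. Direct integration and scaling give
\[
\|\re u\|_2^2\asymp\eta^{17},\qquad\int|G\star u(t)|^2(1+|t|)^5\rd t\le C\eta^{19}.
\]
Let $f_0$ be a mixture of $f_*$ with a small fixed weight on the density proportional to $(1+|t|^2)^{-5/2}$. For small $c$ the functions $f_0\pm c\re u$ are densities in $\sW$. The $\chi^2$--divergence between the corresponding densities of $Y_1$ is $O(1/n)$. The two--point bound gives $\cR^*_{n,2}[\sW]\ge c\eta^{17/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:box}}
\begin{proof}
Changing the sign of $v_l$ only translates $G$, so we may assume that all $v_l$ lie in an open half--space. Let $D$ be the product of the directional derivatives $v_l\cdot\nabla$. Let $\Delta$ be the product of the differences $u\mapsto u-u(\cdot-v_l)$. The law $G$ has a bounded, compactly supported density, and
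\begin{equation}\label{eq:DG}
G\star Du=\Delta u\quad\text{for smooth }u.
\end{equation}
Put $h=n^{-1/(2\alpha+2m+d+r_0)}$. For numbers $n_1,\ldots,n_m\ge1$ write
\[
\Pi=\prod_{l=1}^mn_l,\qquad V=\max_I\prod_{l\in I}n_l,
\]
where $I$ runs over the index sets of bases of $\bR^d$ among the $v_l$.

(a). \emph{The estimator.} We truncate a dyadic expansion in the manner of sparse grids \cite{Smo}. Let $\bar j$ be the least integer with $2^{\bar j}>h^{-\alpha-d}$. On $\bZ$, let $\pi_0$ be the unit mass at $0$, and for $j\ge1$ let $\pi_j$ be uniform on $\{2^{j-1},\ldots,2^j-1\}$. Put $b_j=\pi_j-\pi_{j+1}$ for $j<\bar j$, and $b_{\bar j}=\pi_{\bar j}$. For $j<\bar j$ let $t_j$ be the sequence of partial sums of $b_j$. Then
\[
\|b_j\|_1\le2,\quad\|b_j\|_\infty\le2^{1-j},\quad\|t_j\|_1\le2^{j+1},\quad\|t_j\|_\infty\le1 .
\]

For $\mathbf j\in\{0,\ldots,\bar j\}^m$, place $b_{j_l}$ on the line $\bZ v_l$ and convolve over $l$. Call the resulting sequence $B_{\mathbf j}$. If all $j_l<\bar j$, define $T_{\mathbf j}$ in the same way from the $t_{j_l}$. Then $\sum_{\mathbf j}B_{\mathbf j}$ is the unit mass at $0$, and $\Delta T_{\mathbf j}=B_{\mathbf j}$.

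Take $n_l=2^{j_l}$ and $N=\max_ln_l$. We use the sup--norms for the factors of a basis and the $\ell_1$--norms for the others. This gives
\begin{equation}\label{eq:BT}
\|B_{\mathbf j}\|_1\le C,\quad\|B_{\mathbf j}\|_\infty\le C/V,\quad\|T_{\mathbf j}\|_1\le C\Pi,\quad\|T_{\mathbf j}\|_\infty\le C\Pi/V .
\end{equation}
By the half--space condition, both sequences are supported in $\{k\in\bZ^d:1+|k|\ge cN\}$.

Let $\cJ$ be the set of $\mathbf j$ with $V\le h^{-\alpha-d}$ and $N^q\le h^{-\alpha}$. Since $V\ge N$, all $j_l<\bar j$ for such $\mathbf j$. In this proof $K$ is a smooth kernel of order greater than $\alpha$, supported in $\{|x|<1/2\}$. Define
\[
\hat f(0):=\sum_{\mathbf j\in\cJ}\ \sum_{k\in\bZ^d}T_{\mathbf j}(k)\,\frac1n\sum_{i=1}^n(DK_h)(-k-Y_i).
\]

(b). \emph{The bias.} Let $f_h=K_h\star f$. By (\ref{eq:DG}),
\[
\rE_f\hat f(0)=f_h(0)-\sum_{\mathbf j\notin\cJ}\sum_kB_{\mathbf j}(k)f_h(-k).
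\]
We have $\sum_k|f_h(k)|\le Ch^{-d}$ and $|f_h(k)|\le C(1+|k|)^{-q}$. By (\ref{eq:BT}), each inner sum is at most $C\min(h^{-d}/V,N^{-q})\le Ch^\alpha$ in modulus. So the bias is $O(\Lambda^mh^\alpha)$.

(c). \emph{The variance.} Let $p_k=\sup_{|y+k|\le1}f_Y(y)$. Then $p_k\le C\rP_f(|X_1+k|\le C)$. Hence $\sum_kp_k\le C$ and $p_k\le C(1+|k|)^{-q}$. The translates of $DK_h$ have disjoint supports, so the term with index $\mathbf j$ has variance at most
\begin{equation}\label{eq:varbox}
\frac{C}{nh^{2m+d}}\sum_kT^2_{\mathbf j}(k)p_k\le\frac{C}{nh^{2m+d}}\cdot\frac{\Pi^2}{V\max(V,N^q)} .
\end{equation}
The last ratio equals $1$ if $N=1$. Otherwise put $F_s=\{l:j_l\ge s\}$ for $s=1,\ldots,\log_2N$. Then $\log_2\Pi=\sum_s|F_s|$, and the greedy choice of a basis gives $\log_2V=\sum_s\rk F_s$. Write $V=N^t$ with $1\le t\le d$. By the concavity of $\cM$, $\Pi\le N^{\cM(t)}$. For $\mathbf j\in\cJ$ we also have $N\le h^{-\min\{\alpha/q,(\alpha+d)/t\}}$. The last ratio in (\ref{eq:varbox}) is therefore at most $h^{-r_0}$.

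Each of the $O(\Lambda^m)$ terms thus has standard deviation $O(h^\alpha)$. This proves the upper bound.

(d). \emph{The extremal scales.} Suppose that $r_0>0$, and let $t$ attain the maximum in (\ref{eq:r0}). Let $\lambda\ge1$ be the slope of an edge of $\cM$ above $t$. The endpoints of this edge come from sets that maximize $|F|-\lambda\rk F$. By submodularity of the rank, their intersection $F'$ and union $F''$ are also maximizers. Hence for some $\tau\in[0,1]$,
\[
(t,\cM(t))=(1-\tau)(\rk F',|F'|)+\tau(\rk F'',|F''|),\qquad F'\subseteq F'' .
\]
Now let $N=h^{-\min\{\alpha/q,(\alpha+d)/t\}}$. Take $n_l=\lceil N\rceil$ on $F'$, $n_l=\lceil N^\tau\rceil$ on $F''\setminus F'$, and $n_l=1$ elsewhere. Then $V\asymp N^t$ and $\Pi\asymp N^{\cM(t)}$. If $r_0=0$, take $N=1$ and all $n_l=1$. In both cases, with $w:=1/\max(V,N^q)$,
\begin{equation}\label{eq:scales}
V\le Ch^{-\alpha-d},\qquad N^q\le h^{-\alpha},\qquad w\Pi^2/V\asymp h^{-r_0}.
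\end{equation}

(e). \emph{The two hypotheses.} Let $S$ be the convolution of the uniform laws on $\{0,\ldots,n_l-1\}v_l$, and put
\[
s(k):=\|S\|_2^{-2}\sum_{k'}S(k+k')S(k').
\]
Then $0\le s\le s(0)=1$. Let $\mathcal K$ be the union of the supports of $S$, $s$ and $\Delta s$. It lies in the zonotope $\sum_l[-n_l,n_l]v_l$, which contains a fixed ball and has volume $2^d\sum_I|\det(v_l)_{l\in I}|\prod_{l\in I}n_l\le CV$. Hence $|\mathcal K|\le CV$, and so $\|S\|_2^2\ge c/V$. Also $\|\Delta S\|_1\le2^m/\Pi$ and $\|S\|_\infty\le1/V$. Therefore $\|\Delta s\|_\infty\le C/\Pi$.

Choose smooth functions $\zeta,\zeta_1$ supported in $\{|x|<1/2\}$, with $D\zeta(0)\ne0$ and $\zeta_1\ge|D\zeta|$. Choose a smooth compactly supported $\zeta_2\ge0$ with $G\star\zeta_2\ge1$ on the unit ball. Put
\begin{align*}
f_0(x)&=(1-\mu_0)f_*(x)+c_0\sum_{k\in\mathcal K}\Big[h^\alpha\zeta_1\Big(\frac{x-k}h\Big)+w\zeta_2(x-k)\Big],\\
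f_1(x)&=f_0(x)+c_0h^\alpha\sum_ks(k)(D\zeta)\Big(\frac{x-k}h\Big),
\end{align*}
where $\mu_0$ makes the total mass equal to one. By (\ref{eq:scales}), $\mu_0\le Cc_0$. The added terms are $O(c_0N^{-q})$, are supported in $\{|x|\le CN\}$, and have H\"older norm $O(c_0)$. So $f_0,f_1\in\mathscr H_{\alpha,q}(A,B)$ for small $c_0$.

By (\ref{eq:DG}), $G\star(f_1-f_0)(x)=c_0h^{\alpha+m}\sum_k\Delta s(k)\zeta((x-k)/h)$. On the support of this function $G\star f_0\ge c_0w$. Hence
\[
\chi^2(G\star f_1,G\star f_0)\le Ch^{2\alpha+2m+d}\frac{V}{w\Pi^2}\le\frac Cn .
\]
Since $|f_1(0)-f_0(0)|=ch^\alpha$, the two--point bound completes the proof.
\end{proof}

\subsection{Auxiliary Results}
Both lemmas assume (E) and (\ref{eq:poly}).

\begin{lemma}\label{lem:thin}
For large $n$, the operator $T$ has norm at most $1/2$ on $\bL_2(\bR^d)$.
\end{lemma}

\begin{proof}
Partition $\bR^d$ into cubes $Q$ of side $1/N_1\le\Lambda^{-2}$. We first show that
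\begin{equation}\label{eq:thin}
|Z\cap Q|\le C|Q|/\Lambda .
\end{equation}
Let $\eta=n^{-C_1}$. The set $\{|\omega|\le1/h:\Phi_N(\omega)<\eta\}$ has measure at most $\eta^2J(N,h)$, which is at most $|Q|/\Lambda$ for large $C_1$. It remains to consider $\omega\in Z\cap Q$ with $\Phi_N(\omega)\ge\eta$.

By (E), a Taylor polynomial $P$ of degree at most $C\Lambda$ approximates $\phi_g(i\,\cdot)$ within $\eta/8$ on the doubled cube. Then $|P(\omega)|<\Phi_N(\omega)/4$, whereas $|P|\ge7\Phi_N(\omega)/8$ at some point within distance $1/N$. A power of $2$ lies strictly between these two values. So $|P|$ is not constant, and $\omega$ is within distance $1/N$ of one of the $O(\Lambda)$ real algebraic sets
\[
\{|P|^2=4^{-l}\},\qquad\eta/4\le2^{-l}\le1 .
\]
We use Wongkew's theorem \cite{Won}: for a non--zero real polynomial of degree at most $D$, the $u$--neighbourhood of the part of its zero set in a ball of radius $R$ has volume at most $C_d\sum_{j=1}^d(Du)^jR^{d-j}$. Here $D\le C\Lambda$, $u=1/N$ and $R\asymp\Lambda^3/N$. Each level thus contributes at most $C|Q|/\Lambda^2$, and (\ref{eq:thin}) follows.

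Now let $u\in\bL_2$ vanish outside $\cB$. Then $\|\partial^a\cF u\|_2\le N_1^{|a|}\|\cF u\|_2$ for every multi--index $a$. By (\ref{eq:thin}) and Sobolev's inequality on each cube,
\[
\int_Z|\cF u|^2\le\frac C\Lambda\sum_Q|Q|\sup_Q|\cF u|^2\le\frac C\Lambda\sum_{|a|\le d}N_1^{-2|a|}\|\partial^a\cF u\|_2^2\le\frac C\Lambda\|\cF u\|_2^2 .
\]
Since $T$ is self--adjoint and non--negative, $\|T\|\le C/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:log}
Assume also {\rm(H)}. Fix $\theta$ and let $\cC=\{tv':0<t\le\delta/4,\ |v'-\theta|\le\delta/4\}$. If $z=s+i\omega$ with $s\in\cC$ and $\dist(\omega,A^h_\theta)\le\delta/2$, and if $|v-\theta|\le\delta/4$, then
\[
\re\frac{v\cdot\nabla\phi_g(z)}{\phi_g(z)}\ge-C\Lambda,\qquad
\Big|\frac{\nabla\phi_g(z)}{\phi_g(z)}\Big|\le\frac{C\Lambda}{|s|},\qquad
\log\frac1{|\phi_g(z)|}\le C\Lambda\log\frac1{|s|}.
\]
The same holds with $-\theta$ in place of $\theta$ and the same set $A^h_\theta$.
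\end{lemma}

\begin{proof}
The function $U=\log(\rE e^{\sigma|\epsilon|}/|\phi_g|)$ is non--negative and superharmonic in the tube $|\re z|<\sigma$, viewed as a domain in $\bR^{2d}$. Since $|\omega|\le1/h$ and $J(N,h)\le n^C$, there is $\omega'$ with $|\omega'-\omega|\le2$ and $U(i\omega')\le C\Lambda$. Apply the mean value inequality along a chain of balls. It shows that the integral of $U$ over $\{|\re z|\le\sigma/2,\ |\im z-\omega|\le3\}$ is at most $C\Lambda$.

By (H), $U$ is harmonic in a ball of fixed radius around each point $tv'+i\omega$ with $\delta/4\le t\le3\delta/4$ and $|v'-\theta|\le\delta/4$. At all these points, therefore,
\begin{equation}\label{eq:U}
U(tv'+i\omega)\le C\Lambda .
\end{equation}

Consider $F(\zeta)=\phi_g(z+\zeta v)$ on the disc $|\zeta-\delta/2|\le4\delta$. By (\ref{eq:U}), $|F|\le e^{C\Lambda}|F(\delta/2)|$ there. By Jensen's formula, $F$ has $O(\Lambda)$ zeros $\zeta_j$ in the concentric disc of half the radius. Landau's lemma \cite[\S3.9, Lemma~$\alpha$]{Tit} states that in this situation $F'/F-\sum_j(\zeta-\zeta_j)^{-1}=O(\Lambda)$ on the concentric disc of a quarter of the radius. In particular,
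\[
\frac{v\cdot\nabla\phi_g(z)}{\phi_g(z)}=\frac{F'(0)}{F(0)}=-\sum_{|\zeta_j|<\delta/4}\frac1{\zeta_j}+O(\Lambda).
\]
Write $s=tv'$. Suppose that $|\zeta|<\delta/4$ and $\re\zeta\ge-t/4$. Then $\re(z+\zeta v)=(t+\re\zeta)v''$, where $0<t+\re\zeta<\delta$ and $|v''-\theta|\le5\delta/12$. Also $\dist(\im(z+\zeta v),A_\theta)<\delta$. So $F(\zeta)\ne0$ by (H).

All zeros in the last sum thus have $\re\zeta_j<-t/4$. Each term $-1/\zeta_j$ has positive real part and modulus at most $4/t$. This proves the first inequality. It also proves the second, because the admissible vectors $v$ fill a ball in $\bR^d$. The third follows by integrating the second along the segment from $s$ to $(\delta/4)v'$ and using (\ref{eq:U}). Assumption~(H) is symmetric in $\pm\theta$, which gives the last statement.
\end{proof}

\end{document}
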